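\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\static}[1]{\pi^m_{\mathrm{static}}(#1)}
\newcommand{\anytime}{\pi^n_{\mathrm{any}}}
\newcommand{\suc}{\mathrm{success}}
\newcommand{\fail}{\mathrm{failure}}

\title{Early Stopping Policies for Parallel Black-Box Optimization\\ with Deadlines and General Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streeter (2019) proved that, on one processor, repeating a single adaptive stopping rule minimizes the expected time to success among all policies that may pause and resume runs. We extend this theorem to $m$ processors and to objectives other than the mean. Our policies never communicate or resume a run, while their competitors may do both. A single repeated rule is within a factor $2-1/m$ in expected time of every policy that uses $m$ processors on average; the case $m=1$ is Streeter's theorem. Given twice the time, a single repeated rule misses a deadline no more often than the best $m$-processor policy, and comes within a factor $e+2$ for any nondecreasing log-concave loss. The time factors $2-1/m$ and $2$ are both optimal. Finally, one time-varying restart policy stochastically dominates all $m$-processor policies at once, after a rescaling of time by $3+2\sqrt2$. With additional processors this factor tends to $4$, which is optimal for identical independent processors.
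\end{abstract}

\section{Introduction}\label{sec:intro}

Hyperparameter tuning and randomized search pose the same scheduling question. Independent runs can be started at will, each run reveals information as it proceeds, and one successful run is enough. Which runs should be continued? \citet{streeter} answered this question for a known prior, one processor, and the objective of expected time. The optimal policy repeats the stopping rule with the largest ratio of success probability to expected cost. In particular, it never returns to an abandoned run.

In practice there are often many processors, and the user may care about a deadline more than about the mean. Streeter's theorem covers neither situation, and its conclusion fails in both. Running its rule on each of $m$ processors can be slower than optimal by a factor approaching $m$ (Appendix A). Under a deadline, even on one processor, never resuming a run can multiply the probability of failure by an arbitrarily large factor (\S\ref{sec:lower}). This raises the question of how much is gained by a central scheduler that stores checkpoints and moves runs between machines.

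We show that the gain is a small constant factor in time, whatever the prior. Our first contribution is Theorem~\ref{thm:main}, which concerns policies that repeat one stopping rule independently on every processor. For expected time it gives the factor $2-1/m$, using a modified ratio in which successful runs are charged $m$ times their length. For a deadline it gives the factor $2$ with no loss at all in failure probability, however small that probability is. The factor $2$ also suffices, up to an absolute constant in the loss, for all moments, tardiness, exponential penalties and other log-concave losses.

Our second contribution is a restart policy that handles all objectives simultaneously (Theorem~\ref{thm:anytime}). Our third is a set of lower bounds (Theorem~\ref{thm:lower}). For example, the time a restart policy needs, in the worst case, to match an optimal policy with deadline $B\ge3$ is either $2B-2$ or $2B-1$, for every $m$.

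\section{Related Work}

The closest result is Theorem 1 of \citet{streeter}, which generalizes the optimality of a fixed cutoff for runs that reveal nothing before they succeed \citep{lsz}. For such runs, \citet{le} studied processors that follow their own cutoff sequences, and gave a nearly optimal parallel strategy for expected time. \citet{alt} designed cutoff sequences with small tail probabilities. More recent work on cutoff sequences concentrates on unknown distributions \citep{scaman,ashur}. Our comparison class is larger than in these papers, since a competing policy may use the observations from all runs to reassign all processors in every round.

Exact index theorems are known for minimizing the time until one of several Markov chains reaches a target \citep{dtw} and for exponential utilities \citep{dpr}, in both cases with one play per round. \citet{bv} allow several plays among infinitely many identical arms, for an additive discounted reward. We discuss these results in \S\ref{sec:gittins}. Approximation algorithms for finite-horizon bandits \citep{gkmr,ma} secure a constant fraction of the optimal expected reward. A guarantee of that form says little about the probability of failure when this probability is small.

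Several of our tools are classical: the list scheduling argument of \citet{graham}, Lundberg's inequality from ruin theory \citep{aa}, and the geometric schedules and factor $4$ of contract scheduling \citep{rz,zcc}. Our deadline lower bound uses the equal-revenue example for minimization prophet inequalities \citep[see][]{lm}. It is also related to the result of \citet{bcdv} that no number of extra samples lets an online rule match a prophet exactly.

\section{Theoretical Results}

We first describe the model. We then prove the guarantees for a single repeated rule and for a time-varying rule, and explain how to compute the rules.

\subsection{Problem Definition}

We use the model of \citet{streeter}. Seeds $x_1,x_2,\ldots$ are drawn independently from a known distribution. Step $k$ of the run with seed $x$ reveals an observation $g(x,k)$ from a countable set. The \emph{history} of a run is its sequence of observations so far, and its \emph{age} is the length of that sequence. A run \emph{succeeds}, and ends, when it reveals the symbol $\star$. We assume that $\star$ has positive probability of appearing, and we ignore histories of probability zero.

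\subsubsection{Types of Policies}

\begin{definition}
A deterministic \textbf{stopping rule} $\tau$ takes the first step of a run, and after each unsuccessful step decides from the history whether to take another. A randomized rule is a mixture of deterministic rules. Writing $L$ for the number of steps taken, we set
\[
q(\tau)=\P[\suc],\qquad c(\tau)=\E[L],\qquad s(\tau)=\E[L;\suc].
\]
\end{definition}

Here $\E[X;A]$ means $\E[X\mathbf 1_A]$, and a run that does not succeed is a \emph{failure}.

\begin{definition}
In each round $1,2,\ldots$, a \textbf{parallel run-switching policy} $\pi$ chooses a finite nonempty set of runs and advances each by one step. The choice may depend on all observations from earlier rounds and on independent random bits. The \textbf{time} $T(\pi)$ is the first round in which a run succeeds, and the \textbf{work} $W(\pi)$ is the number of steps taken in rounds $1,\ldots,T(\pi)$.

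The policy has \textbf{width} $m$ if it advances at most $m$ runs per round. It has \textbf{average width} $m$ if $\E W(\pi)\le m\,\E T(\pi)$.
\end{definition}

We call these simply \emph{policies}. Those of width one are Streeter's run-switching policies. Width $m$ implies average width $m$, but the latter also permits bursts, such as executing the whole first rung of Successive Halving at once.

\begin{definition}
A \textbf{restart policy} is a policy under which each run occupies consecutive rounds. The \textbf{static restart policy} $\static\tau$ has $m$ processors, each of which executes $\tau$ on one fresh seed after another.
\end{definition}

A \emph{loss} is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$, with $\varphi(\infty)=\sup\varphi$. It is \emph{log-concave} if $\ln\varphi$ is concave, the value $-\infty$ being allowed. Examples are $t^p$ and $e^{pt}$ for $p>0$, the tardiness $\max(t-B,0)$, the indicator $\mathbf 1\{t>B\}$, and all concave losses.

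\subsection{Static Restart Policies}

\begin{theorem}\label{thm:main}
The following hold for every problem and every $m\ge1$.
\begin{enumerate}
\item[(a)] \emph{Expected time.} The ratio $\bigl(c(\tau)+(m-1)s(\tau)\bigr)/q(\tau)$ has a deterministic minimizer $\tau^*$, and for every policy $\pi$,
\[
\E T(\static{\tau^*})\le \frac1m\,\E W(\pi)+\Bigl(1-\frac1m\Bigr)\E T(\pi).
\]
If $\pi$ has average width $m$, this is at most $(2-1/m)\,\E T(\pi)$.
\item[(b)] \emph{Deadlines.} For every integer $B\ge1$ there is a deterministic rule $\tau_B$, not depending on $m$, such that every policy $\pi$ of width $m$ satisfies
\[
\P[T(\static{\tau_B})>2B-1]\le\P[T(\pi)>B].
\]
\item[(c)] \emph{Log-concave losses.} For every log-concave loss $\varphi$ and every policy $\pi$ of width $m$, there is a deterministic rule $\tau$ with
\[
\E\,\varphi\bigl(\tfrac12T(\static\tau)\bigr)\le(e+2)\,\E\,\varphi(T(\pi)).
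\]
\end{enumerate}
\end{theorem}

For $m=1$, part (a) says that the rule maximizing $q/c$ is exactly optimal, which is Streeter's theorem. In tuning terms, part (b) says that doubling the time budget makes up for having neither checkpoints nor a central scheduler, at every confidence level.

Each part is proved in two steps. We bound the time of a static restart policy in terms of a single run, and we extract from the competing policy a stopping rule for which that bound is good.

\subsubsection{Expected time}

The first lemma is Graham's list scheduling argument. Hand out the seeds $x_1,x_2,\ldots$ in the order in which $\static\tau$ starts its runs, breaking ties by processor, and imagine that the processors keep working after a success. Let $D$ be the length of the first successful run in this order, and let $F$ be the total length of the runs before it.

\begin{lemma}\label{lem:list}
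If $c(\tau)<\infty$ and $q(\tau)>0$, then
\[
T(\static\tau)\le\lfloor F/m\rfloor+D
\qquad\text{and}\qquad
\E T(\static\tau)\le\frac{c(\tau)+(m-1)s(\tau)}{m\,q(\tau)}.
\]
\end{lemma}
\begin{proof}
Suppose the first successful run in the order starts in round $u+1$. All $mu$ steps of the first $u$ rounds belong to runs before it, so $mu\le F$. It succeeds in round $u+D$, which gives the first bound. The runs are independent and identically distributed, so $\E F=\sum_{i\ge0}(1-q)^i(c-s)=(c-s)/q$ and $\E D=s/q$. The second bound follows.
\end{proof}

Let $G$ be the infimum of $(c+(m-1)s)/q$ over deterministic rules. It is finite, because some fixed cutoff has $q>0$. Every deterministic rule, and hence every mixture, satisfies
\begin{equation}\label{eq:phi}
c(\tau)+(m-1)s(\tau)-Gq(\tau)\ge0.
\end{equation}
The next proof splits a policy into one stopping rule per seed, as in Lemma 2 of \citet{streeter}, and also keeps track of the length of the successful run.

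\begin{lemma}\label{lem:additive}
The infimum $G$ is attained, and every policy satisfies $G\le\E W(\pi)+(m-1)\E T(\pi)$.
\end{lemma}
\begin{proof}
Identify a deterministic rule with the indicator $z$ of the set of $\star$-free histories after which it takes a step. These sets are the prefix-closed sets containing the empty history, and they form a compact space in the product topology. If $P(h)$ is the probability that a seed produces the prefix $h$, then
\[
q=\sum_h z_hP(h\star),\qquad c=\sum_h z_hP(h),\qquad s=\sum_h z_h(|h|+1)P(h\star).
\]
Since $\sum_hP(h\star)\le1$, the function $q$ is continuous. The functions $c$ and $s$ are lower semicontinuous. The left side of \eqref{eq:phi} therefore attains its infimum, which is $0$. A minimizer has $c\ge1$, so it has $q>0$ and ratio $G$.

For the inequality we may assume $\E W(\pi)<\infty$. \emph{Serialize} $\pi$: within each round perform the steps in order of seed index, and halt at the first $\star$. Let $L_j$ be the number of steps given to run $j$, and $S_j$ the event that it succeeds. Condition on the random bits and on all seeds except $x_j$. Whether run $j$ ever receives another step is then a function of its current history. Thus it is either never started or governed by a deterministic stopping rule. As $x_j$ is independent of the conditioning, \eqref{eq:phi} gives
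\[
\E L_j+(m-1)\E[L_j;S_j]\ge G\,\P[S_j].
\]
Sum over $j$. Exactly one $S_j$ occurs, and $\sum_jL_j\le W(\pi)$. The successful run has length at most $T(\pi)$, because it receives at most one step per round.
\end{proof}

Lemmas~\ref{lem:list} and~\ref{lem:additive} prove Theorem~\ref{thm:main}(a).

\subsubsection{Deadlines}

Adding up success probabilities is too coarse to control a small failure probability. We therefore combine the runs multiplicatively. Fix an integer $B\ge1$, a rate $\mu\ge0$, and a nondecreasing function $\gamma:\{1,\ldots,B\}\to[0,\infty)$. The \emph{score} of a rule that takes at most $B$ steps is
\[
\E[e^{\mu L};\fail]+\E[\gamma(L);\suc].
\]

\begin{lemma}\label{lem:product}
Suppose a policy of width $m$, with time $T$, satisfies
\begin{equation}\label{eq:hyp}
\E\bigl[e^{\mu mT}\gamma(T);\,T\le B\bigr]+e^{\mu mB}\,\P[T>B]\le1.
\end{equation}
Then some deterministic rule that takes at most $B$ steps has score at most $1$.
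\end{lemma}
\begin{proof}
For histories with $1\le|h|\le B$, define
\begin{equation}\label{eq:V}
V(h)=\begin{cases}
\gamma(|h|)&\text{if $h$ ends in $\star$},\\
e^{\mu B}&\text{if $h$ is $\star$-free and $|h|=B$},\\
\min\bigl\{e^{\mu|h|},\ \E[V(ho)\mid h]\bigr\}&\text{otherwise},
\end{cases}
\end{equation}
where $o$ is the next observation. By backward induction, the least score is $v=\E V(g(x,1))$, and a deterministic rule attains it.

Suppose $v>1$, and give the empty history the value $V=1$. Every $\star$-free history then has $V(h)\le e^{\mu|h|}$. If also $|h|<B$, then $\E[V(ho)\mid h]\ge V(h)$, and this includes the empty history.

Serialize the policy, halting at the first $\star$ or at the end of round $B$. Consider $\Pi=\prod_jV(h_j)$, where $h_j$ is the current history of run $j$. Each step changes one factor, which belongs to a run of age less than $B$. Since the seeds are independent, the law of that run's next observation given the entire past is its law given its own history. Hence $\Pi$ is a bounded submartingale over at most $mB$ steps. Its mean after the first step is $v$, so its final mean is at least $v$.

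If $T\le B$, the successful run contributes a factor at most $\gamma(T)$, and the other runs together contribute at most $e^{\mu mT}$. If $T>B$, then $\Pi\le e^{\mu mB}$. By \eqref{eq:hyp} the final mean is at most $1$, a contradiction.
\end{proof}

The matching upper bound is a form of Lundberg's inequality.

\begin{lemma}\label{lem:lundberg}
Consider a sequence of runs with fresh seeds, where the rule for each run may depend on the earlier runs. Suppose that each rule has bounded length and satisfies $\E[e^{\mu L};\fail]\le1$. Let $F$ be the total length of the runs before the first successful one, with $F=\infty$ if there is none. Then $\P[F\ge y]\le e^{-\mu y}$ for all $y\ge0$.
\end{lemma}
\begin{proof}
The process $e^{\mu(L_1+\cdots+L_i)}\mathbf 1\{\text{runs }1,\ldots,i\text{ fail}\}$ is a nonnegative supermartingale starting at $1$. If $F\ge y$, it takes a value at least $e^{\mu y}$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-\mu y}$.
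\end{proof}

We can now define $\tau_B$. Let $v_B(\mu)$ be the least score when $\gamma=0$, and put
\[
\mu_B=\sup\{\mu\ge0:v_B(\mu)\le1\}.
\]
If $v_B(0)=0$, then $\mu_B=\infty$, and we let $\tau_B$ be a deterministic rule that always succeeds within $B$ steps. Otherwise $\mu_B$ is finite, since $v_B(\mu)\ge e^\mu v_B(0)$. The function $v_B$ is continuous, since $v_B(\mu)\le v_B(\mu')\le e^{B(\mu'-\mu)}v_B(\mu)$ for $\mu\le\mu'$. Thus $v_B(\mu_B)\le1$, and we let $\tau_B$ be a deterministic rule attaining $v_B(\mu_B)$. In both cases,
\begin{equation}\label{eq:tauB}
\tau_B\text{ satisfies }\E[e^{\mu L};\fail]\le1\text{ for every finite }\mu\in[0,\mu_B].
\end{equation}
The sequence $\mu_B$ is nondecreasing, because a larger $B$ allows more rules.

\begin{lemma}\label{lem:exponent}
Every policy $\pi$ of width $m$ satisfies $\P[T(\pi)>B]\ge e^{-mB\mu_B}$.
\end{lemma}
\begin{proof}
Otherwise $\mu_B$ is finite, and \eqref{eq:hyp} holds with $\gamma=0$ for some $\mu>\mu_B$. Lemma~\ref{lem:product} gives $v_B(\mu)\le1$, contrary to the definition of $\mu_B$.
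\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\mu_B=0$, the right side is $1$ by Lemma~\ref{lem:exponent}. Otherwise \eqref{eq:tauB} forces $q(\tau_B)>0$. Since $D\le B$, Lemma~\ref{lem:list} shows that $T(\static{\tau_B})\ge2B$ requires $F\ge mB$. By \eqref{eq:tauB} and Lemma~\ref{lem:lundberg}, this has probability at most $e^{-mB\mu_B}$. Now apply Lemma~\ref{lem:exponent}.
\end{proof}

\subsubsection{Log-concave losses}

A general loss does not come with a deadline or a rate. The following lemma supplies both.

\begin{lemma}\label{lem:scale}
Let $\varphi$ be a log-concave loss with $\varphi(1)\le1$ and $\sup\varphi>e$. There are $\lambda>0$, $\sigma>1$ and $d\in[0,\sigma]$ such that, with $f(u)=\varphi(u)e^{-2\lambda u}$,
\begin{enumerate}
\item[(i)] $\varphi(\sigma)=e^{\lambda\sigma}$;
\item[(ii)] $\sup f\le e\,f(u)$ for every $u\in(d,\sigma]$;
\item[(iii)] $\lambda e^{\lambda d}\int_0^\infty f(u)\,du\le1$.
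\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell=\ln\varphi$ and $t_0=\inf\{t:\ell(t)>0\}\in[1,\infty)$. On $(t_0,\infty)$ the function $\ell$ is positive and concave, hence locally Lipschitz. For $t>t_0$ define
\[
\Delta(t)=\sup_{0\le u\le t}\bigl\{\ell(u)-\ell(t)+2\ell(t)(1-u/t)\bigr\}.
\]
Replace $u$ by $\min(u,t)$ inside the braces, and let $u$ range over $\{\varphi>0\}$. This writes $\Delta$ as a supremum of functions that are uniformly Lipschitz on compact subintervals of $(t_0,\infty)$. So $\Delta$ is continuous.

We claim that $\Delta(t)\to0$ as $t\downarrow t_0$. If $\varphi$ is positive somewhere to the left of $t_0$, then $\ell$ is continuous at $t_0$ with $\ell(t_0)=0$, and $0\le\Delta(t)\le2\ell(t)\to0$. Otherwise only $u\ge t_0$ matters, and $0\le\Delta(t)\le2\ell(t)(1-t_0/t)\to0$. On the other hand, some $u$ has $\ell(u)>1$, and then $\Delta(2u)\ge\ell(u)>1$. Therefore $\Delta(\sigma)=1$ for some $\sigma>t_0$. Setting $\lambda=\ell(\sigma)/\sigma$ gives (i).

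Now $f(\sigma)=e^{-\lambda\sigma}$, and $\Delta(\sigma)=1$ says that the supremum of $f$ on $[0,\sigma]$ is $M=e^{1-\lambda\sigma}$. As $f$ is log-concave and exceeds $f(\sigma)$ somewhere to the left of $\sigma$, it decreases strictly to $0$ on $[\sigma,\infty)$. Hence $M=\sup f$, and $\{f\ge M/e\}$ is an interval with right endpoint $\sigma$. Let $d$ be its left endpoint. This gives (ii).

For $y>0$, let $\omega(y)$ be the length of the nonempty bounded interval $\{f\ge Me^{-y}\}$. Log-concavity of $f$ makes $\omega$ concave. By Jensen's inequality,
\[
\int_0^\infty f(u)\,du=M\int_0^\infty e^{-y}\omega(y)\,dy\le M\omega(1)=M(\sigma-d).
\]
The left side of (iii) is thus at most $ze^{1-z}\le1$, where $z=\lambda(\sigma-d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $A=\E\varphi(T(\pi))$. The cases $A=\infty$ and $\varphi\equiv0$ are trivial. If $A=0$ and $\varphi\not\equiv0$, then $T(\pi)\le B$ almost surely for some integer $B$ with $\varphi(B)=0$, and part (b) applies. Otherwise rescale $\varphi$ so that $A=1$. Then $\varphi(1)\le1$. If $\sup\varphi\le e$, any rule will do, so we may take $\lambda,\sigma,d,f$ from Lemma~\ref{lem:scale}.

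\emph{Choosing the rule.} The function $\gamma(t)=\varphi(t)e^{-\lambda t}$ is log-concave, and $\gamma(1)<1=\gamma(\sigma)$. Let $B$ be the largest integer in $[1,\sigma]$ with $\gamma(B)<1$. For $x\le y\le B$, log-concavity gives $\gamma(y)\ge\min\{\gamma(x),1\}$. Taking $y=B$ shows that $\gamma(x)<1$, and it follows that $\gamma$ is nondecreasing on $\{1,\ldots,B\}$. Also $\varphi(B+1)\ge e^{\lambda B}$, because either $\gamma(B+1)\ge1$, or $B+1>\sigma$ and $\varphi(B+1)\ge e^{\lambda\sigma}$.

With $\mu=\lambda/m$, the left side of \eqref{eq:hyp} is therefore at most $\E\varphi(T(\pi))=1$. Lemma~\ref{lem:product} gives a deterministic rule $\tau$ with $L\le B$ and
\[
\beta+\E[\gamma(L);\suc]\le1,\qquad\text{where }\beta=\E[e^{\mu L};\fail].
\]
In particular $q(\tau)>0$.

\emph{Bounding its loss.} Put $Y=F/m$, so that $T(\static\tau)\le Y+D$. Lemma~\ref{lem:lundberg} gives $\P[Y\ge y]\le e^{-\lambda y}$. Summing over the number of initial failures gives
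\[
\E[e^{\lambda Y}\gamma(D)]=\sum_{i\ge0}\beta^i\,\E[\gamma(L);\suc]\le1,
\]
where every term is zero if $\beta=1$. On the event $D>d$ we have $D\in(d,\sigma]$, so (ii) yields
\[
\varphi\Bigl(\frac{Y+D}2\Bigr)=e^{\lambda(Y+D)}f\Bigl(\frac{Y+D}2\Bigr)\le e\cdot e^{\lambda(Y+D)}f(D)=e\cdot e^{\lambda Y}\gamma(D).
\]
This event contributes at most $e$ to the expected loss. By the tail bound on $Y$, the monotonicity of $\varphi$, and (iii), the event $D\le d$ contributes at most
\[
\int_0^\infty\lambda e^{-\lambda y}\varphi\Bigl(\frac{y+d}2\Bigr)dy=2\lambda e^{\lambda d}\int_{d/2}^\infty f(u)\,du\le2.\qedhere
\]
\end{proof}

\subsection{One Policy for All Objectives}

The rules in Theorem~\ref{thm:main} depend on the objective, and for losses that are not log-concave no static rule need be competitive (Appendix A). Both limitations disappear if the rule may change with time. For $\theta>0$, let $\anytime(\theta)$ be the restart policy with $n$ independent processors in which a processor that is free after $u\ge0$ rounds starts a fresh run with the rule $\tau_{\lfloor\theta u\rfloor+1}$.

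\begin{theorem}\label{thm:anytime}
Let $m,n\ge1$, $\theta=(1+m/n)^{-1/2}$ and $\kappa=\bigl(1+\sqrt{1+m/n}\bigr)^2$. For every policy $\pi$ of width $m$ and every $t\ge0$,
\[
\P[T(\anytime(\theta))>\kappa t]\le\P[T(\pi)>t].
\]
Consequently $\E\varphi\bigl(T(\anytime(\theta))/\kappa\bigr)\le\E\varphi(T(\pi))$ for every loss $\varphi$.
\end{theorem}

For $n=m$ we get $\theta=1/\sqrt2$ and $\kappa=3+2\sqrt2$. A processor then needs to know neither the objective nor the number of processors.

\begin{proof}
Since $T(\pi)$ takes values in $\{1,2,\ldots,\infty\}$, it suffices to treat integers $t=B\ge1$. Put $\eta=m/n$ and consider one processor, which keeps working after a success. Let $u_0$ be the first time $u\ge(B-1)/\theta$ at which it is free. All earlier runs have length at most $B-1$, so $u_0\le(B-1)(1+1/\theta)$.

From $u_0$ on, the processor uses rules $\tau_{B'}$ with $B'\ge B$, and these have $\mu_{B'}\ge\mu_B$. By \eqref{eq:tauB} and Lemma~\ref{lem:lundberg}, except with probability at most $e^{-\eta B\mu_B}$, it starts a successful run at some time $u<u_0+\eta B$. That run ends by round
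\[
(1+\theta)u+1\le\frac{(1+\theta)^2}{\theta}(B-1)+(1+\theta)\eta B+1
\le\Bigl(2+\eta+\frac1\theta+\theta(1+\eta)\Bigr)B=\kappa B.
\]
By independence, the probability that no processor succeeds by then is at most $e^{-n\eta B\mu_B}=e^{-mB\mu_B}$. Lemma~\ref{lem:exponent} completes the proof.
\end{proof}

\subsection{Relationship to Gittins Indices}\label{sec:gittins}

The number $G$ is an index of Gittins type, in the cost form of \citet{dtw}. It is the fair reward for success when each step costs $1$ and a success at age $k$ incurs an additional charge $(m-1)k$. The charge reflects the fact that failed runs can be spread over the processors, while the successful run cannot. Similarly, $\mu_B$ is an index for exponential utility, in the spirit of \citet{dpr}, for a run that must end by age $B$. The product in Lemma~\ref{lem:product} is a multiplicative version of the familiar fair-game argument for such indices.

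The index theorems do not themselves cover our objectives. A deadline is not an exponential utility. The time of the first success is not a sum over processors, as the reward of \citet{bv} is. Indeed, exact optimality of static restart policies fails in both settings (\S\ref{sec:lower} and Appendix A).

\subsection{Computing the Rules}

Suppose the prior is uniform over recorded observation sequences of total length $S$, stored as a prefix tree. Then Streeter's binary search adapts to part (a). The maximum of $q-r(c+(m-1)s)$ over rules is positive exactly when $r<1/G$. By the formulas in the proof of Lemma~\ref{lem:additive}, it is the maximum weight of a rooted subtree, which one pass from the leaves computes. Bisection on $r\in[0,1]$ thus finds a rule with ratio at most $(1+\epsilon)G$, for $0<\epsilon\le1/2$, in $O(S\log(G/\epsilon))$ arithmetic operations.

For a deadline $B$ and a target failure probability $\delta\in(0,1)$, one pass is enough. Evaluate \eqref{eq:V} with $\gamma=0$ and $e^\mu=\delta^{-1/(mB)}$. If the least score exceeds $1$, Lemma~\ref{lem:product} certifies that no policy of width $m$ achieves $\P[T>B]\le\delta$. Otherwise, by Lemmas~\ref{lem:list} and~\ref{lem:lundberg}, repeating the minimizing rule achieves $\P[T>2B-1]\le\delta$.

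\section{Lower Bounds}\label{sec:lower}

We now show that the time factors in Theorem~\ref{thm:main}, and the limiting factor $4$ in Theorem~\ref{thm:anytime}, cannot be reduced.

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$ and $K\ge1$.
\begin{enumerate}
\item[(a)] For every $m\ge2$ there are a problem and a policy $\pi$ of average width $m$, with finite expected time, such that every policy $\rho$ of width $m$ has $\E T(\rho)\ge(2-1/m-\epsilon)\,\E T(\pi)$.
\item[(b)] For every $m\ge1$ and $B\ge3$ there are a problem and a policy $\pi$ of width $m$ such that every restart policy $\rho$ of width $m$ has
\[
\P[T(\rho)>2B-3]\ge K\,\P[T(\pi)>B]>0.
\]
\item[(c)] For every $\kappa\in[1,4)$ and $n\ge1$ there is a problem with the following property. If $\rho$ consists of $n$ independent copies of one policy of width one, then for some $t$ and some policy $\pi$ of width one,
\[
\P[T(\rho)>\kappa t]\ge K\,\P[T(\pi)>t]>0.
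\]
\end{enumerate}
\end{theorem}

In part (b), $\rho$ may vary with time and coordinate its processors. Taking $\varphi(t)=\mathbf 1\{t>B\}$ with $B$ large shows that Theorem~\ref{thm:main}(c) fails for every time factor below $2$, whatever constant replaces $e+2$. In the constructions below, every observation that is not specified is a fixed blank symbol.

\begin{proof}[Proof of (a)]
Let $N=k^2$ for an integer $k\ge m$. With probability $1/((m-1)N)$ a seed is \emph{good}, which is revealed at age $1$. Good runs succeed at age $N$, and other runs never succeed. Let $I$ count the runs started up to and including the first good one, so that $\E I=(m-1)N$. A policy of width $m$ has $T\ge I/m+N-1$, and hence $\E T\ge(2-1/m)N-1$.

Let $\pi$ start $k$ runs per round until it sees a good one, and then advance only that run. With $R=\lceil I/k\rceil$, we have $T(\pi)=R+N-1$ and $W(\pi)=kR+N-1$. Moreover $(m-1)k\le\E R\le(m-1)k+1$. Thus $\E W(\pi)\le mN+k\le m\,\E T(\pi)$, and $\E T(\pi)/N\to1$ as $k\to\infty$.
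\end{proof}

\begin{proof}[Proof of (b)]
Let $H=B-1\ge2$, and let $N$ be large. At age $1$ a run reveals a label $w\in\{1,\ldots,N\}$, where $\P[w\ge k]=1/k$ for $1\le k\le N$. Given $w$, it succeeds at age $H$ with probability $1-w/N$, and otherwise it never succeeds.

Under $\pi$, each processor starts one run in round $1$ and another in round $2$. It then continues the one with the smaller label, which reaches age $H$ in round $B$. The smaller of two labels has mean $\sum_{k\le N}k^{-2}<2$, so $0<\P[T(\pi)>B]\le(2/N)^m$.

Now let $\rho$ be a restart policy of width $m$. We may keep each of its runs on one processor. Let $w_i(t)$ be the label of the run on processor $i$ in round $t$, with $w_i(t)=N$ if the processor is idle or $t=0$. A run that succeeds by round $2H-1=2B-3$ occupies $H$ consecutive rounds, one of which is round $H$. The choices for rounds $1,\ldots,H$ are made before any run reaches age $H$. Hence
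\[
\P[T(\rho)>2B-3]\ge N^{-m}\,\E\prod_{i=1}^m w_i(H).
\]

Define the nonincreasing sequence $a_0=N$, $a_{k+1}=\E\min(w,a_k)$, and put $Y_i(t)=\min(w_i(t),a_{H-t})$ for $0\le t\le H$. If processor $i$ keeps its run or idles in round $t+1$, then $Y_i(t+1)\ge Y_i(t)$. If it starts a new run, then $Y_i(t+1)$ has conditional mean $a_{H-t}\ge Y_i(t)$. The new labels are independent, so $\prod_iY_i(t)$ is a submartingale. It follows that $\E\prod_iw_i(H)\ge a_H^m$. Finally,
\[
a_{k+1}=\int_0^{a_k}\P[w>y]\,dy\ge\ln(1+a_k),
\]
so $a_H\to\infty$ as $N\to\infty$. The ratio of the two failure probabilities is at least $(a_H/2)^m$, which eventually exceeds $K$.
\end{proof}

\begin{proof}[Proof of (c)]
We begin with the standard recurrence from contract scheduling. Consider integers $0=y_0<y_1<\cdots<y_p$ whose partial sums $\Sigma_i=y_1+\cdots+y_i$ satisfy
\begin{equation}\label{eq:contract}
\Sigma_{i+1}\le\kappa(y_i+2)\qquad(0\le i<p).
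\end{equation}
Fix $\kappa'\in(\kappa,4)$. Since $y_i\ge i$, there is $i_0\ge1$, depending only on $\kappa$ and $\kappa'$, such that $\Sigma_{i+1}\le\kappa'y_i$ for $i_0\le i<p$. Where defined, the ratios $r_i=\Sigma_{i+1}/\Sigma_i>1$ then satisfy $r_{i_0}\le\kappa'$ and
\[
r_i\le\kappa'(1-1/r_{i-1})\le(\kappa'/4)\,r_{i-1}\qquad(i>i_0).
\]
This bounds $p$, and by \eqref{eq:contract} it bounds $y_p$. Choose an integer $J$ larger than every possible $y_p$.

Let $R=4(J+1)$, $\delta_0=1$, and $\delta_k=(\delta_{k-1}^R/J)^n/(2K)$ for $1\le k\le J$. This sequence is decreasing. Choose $N\ge2$ with $(1-1/J)^N\le\delta_J$. At age $1$ a run reveals a uniform type $k\in\{1,\ldots,J\}$. It is \emph{completed} at age $kN$, when it succeeds with probability $1-\delta_k$; it cannot succeed at any other age. Let $t_k=(k+1)N$. The policy $\pi_k$ that starts runs until it sees type $k$, and then keeps that run, satisfies $0<\P[T(\pi_k)>t_k]\le2\delta_k$.

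For one copy in $\rho$, consider the \emph{null execution}, in which every $\star$ is replaced by a blank. It agrees with the real execution until the first success. Given the null execution, the probability of no real success by time $t$ is the product of $\delta_{\mathrm{type}}$ over the runs completed by time $t$.

Every null execution has some $k\le J$ such that no run of type at least $k$ is completed by time $\kappa t_k$. Otherwise the successive record types $y_1<\cdots<y_p=J$ among completed runs would satisfy \eqref{eq:contract}, because record $i+1$ is completed no earlier than $N\Sigma_{i+1}$ and no later than $\kappa t_{y_i+1}$. Thus some fixed $k$ has this property with probability at least $1/J$. At most $R$ runs are completed by time $\kappa t_k$. So each copy is still unsuccessful at that time with probability at least $\delta_{k-1}^R/J$, and all $n$ copies are with probability at least $2K\delta_k$. Take $t=t_k$ and $\pi=\pi_k$.
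\end{proof}

\section{Conclusions}

The optimality of restart policies for sequential expected time is the exact case of a more general set of guarantees.
\begin{itemize}
\item On $m$ processors, repeating one stopping rule is within $2-1/m$ in expected time of every policy of average width $m$, and this factor is optimal.
\item For deadlines, and up to a constant in the loss for all log-concave losses, coordination and checkpointing together are worth a factor of exactly $2$ in time in the worst case.
\item One time-varying restart policy is within a constant factor in time for every objective at once.
\end{itemize}
Three constants remain open. If competitors are restricted to width $m$, the factor $2-1/m$ is still tight for our rule (Appendix A), but another rule may do better. We do not know whether $e+2$ can be replaced by $1$. For $n=m$ identical independent processors, the best factor in Theorem~\ref{thm:anytime} lies between $4$ and $3+2\sqrt2$.

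\section*{Appendix A}

This appendix gives four examples mentioned in the text. In each, runs show only blanks before they succeed, so a deterministic rule is just a cutoff.

\paragraph{The sequentially optimal rule can lose a factor $m$.}
Let a run succeed at age $1$ with probability $1/N$, and otherwise at age $N\ge2$. Never stopping has $c/q=N-1+1/N$, while every cutoff below $N$ has $c/q\ge N$. The sequentially optimal rule therefore never stops. On $m$ processors its expected time is at least $N(1-1/N)^m\sim N$ as $N\to\infty$. The cutoff $1$ has expected time $1/(1-(1-1/N)^m)\sim N/m$.

\paragraph{For $m\ge2$, no static restart policy need be exactly optimal.}
Let a run succeed at age $1$ with probability $p\in(0,1)$, and otherwise at age $3$. Put $a=1-p$. The policy in which one processor keeps its run and the others use cutoff $1$ has expected time $1+a^m+a^{2m-1}$. Suppose a rule stops after an unsuccessful first step with probability $x$. Its static restart policy has $\P[T>1]=a^m$, $\P[T>2]=a^m(1-xp)^m$ and $\P[T>3]\ge(xa^3)^m$. Its expected time is thus larger by at least
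\[
a^m\bigl[(1-xp)^m+x^ma^{2m}-a^{m-1}\bigr].
\]
For $x\le1/2$, the bracket is at least $(1-p/2)^m-a^{m/2}>0$. For $x\ge1/2$, it is at least $a^m+2^{-m}a^{2m}-1$, which is positive for small $p$.

\paragraph{The factor $2-1/m$ is tight for $\tau^*$ against policies of width $m$.}
Let $m\ge2$ and let $N$ be large. Let $h_k$ be the probability of success at age $k$ given no earlier success, where
\[
h_1=\frac1{(m-1)(N-1)},\qquad h_k=\frac1{1+(m-1)(N-k)}\quad(2\le k\le N).
\]
The contributions of step $k$ to $c+(m-1)s$ and to $q$ have ratio $1/h_k+(m-1)k$. This equals $(m-1)N$ for $k=1$ and $(m-1)N+1$ for $k\ge2$. So $\tau^*$ is the cutoff $1$, and its expected time on $m$ processors is at least $1/(mh_1)=(m-1)(N-1)/m$. If instead no processor restarts, then for $0\le x<1$,
\[
\P[T>xN]\le\exp\Bigl(-m\sum_{k\le xN}h_k\Bigr)\longrightarrow(1-x)^{m/(m-1)}.
\]
By dominated convergence, this policy has $\limsup\E T/N\le(m-1)/(2m-1)$. The ratio of the two expected times is therefore at least $2-1/m-o(1)$.

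\paragraph{Theorem~\ref{thm:main}(c) fails for general losses, whatever the constants.}
Fix a time factor $\kappa\ge1$ and integers $k\ge1$ and $N>\kappa k$. Let a run succeed at age $1$ with probability $1/2$, and otherwise at age $N$. Let $\varphi(t)$ be $0$ on $[0,k]$, $1$ on $(k,k+N]$, and $e^{t^2}$ beyond $k+N$. If each processor performs $k$ one-step runs and then a full run, the expected loss is $2^{-mk}$. A rule that abandons a run with probability $\alpha>0$ has $\P[T>t]\ge\alpha^{mt}$ for all integers $t\ge1$, so $\E\varphi(T/\kappa)=\infty$. The rule that never abandons a run has $\P[T=N]=2^{-m}$, so $\E\varphi(T/\kappa)\ge2^{-m}$. Every static restart policy thus loses a factor of at least $2^{m(k-1)}$, which is unbounded in $k$.

\end{document}
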